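# What One Can Hear in a Symmetric Hessian: Hidden Weight Symmetry and the Weisfeiler–Leman Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of a ReLU network can inherit the permutation symmetry of the data even when the weights have none. This paper shows that such an invariance constrains the entire computation, through the largest multiplicity $M$ of a nonzero eigenvalue. If $M$ is polynomial in the number $n$ of permuted objects, a network of fixed depth unfolds into a polynomially larger one that computes the same function and has ordinary weight symmetry. At arbitrary depth, the network is no stronger than the Weisfeiler–Leman test at a level read from $M$, and this level is optimal up to a constant factor. The only further assumption is that no layer is cut off from the backpropagated signal. It cannot be removed.

Symmetric references can therefore be exponentially expensive. For antisymmetric targets that $O(n^2)$ neurons fit, a symmetric Hessian must have an eigenvalue of multiplicity $2^{\Omega(n)}$, and a network of polynomial size retains at most $(n!)^{1/2+o(1)}$ of the $n!$ symmetries. Both bounds are sharp.

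| Largest nonzero multiplicity | Depth | Consequence for the network |
|---|---|---|
| $M\le n^{O(1)}$ | fixed | equals a weight-symmetric network, with polynomial overhead (Theorem 6) |
| $2M^2<(n/8k)^k$ | any | cannot separate inputs that $18k$ pebbles cannot (Theorem 7) |
| $M<2^{n/32-1}$ | any | is orthogonal to every antisymmetric target (Theorem 9) |

*Table 1. What the multiplicities of a symmetric reference reveal. The widths and the magnitudes of the weights are unrestricted. The last row concerns vector inputs and the squared loss.*

The Hessian spectra of trained networks separate into a bulk and outliers [2]. Arjevani and Field [3] derived such a pattern in a two-layer model from the symmetry of the weights. Arjevani [1] then showed that deeper networks can lose this symmetry while their Hessians stay invariant, because a permutation of the input is absorbed by a linear change of the parameter perturbations. His framework takes a configuration with such a *composite invariance* as a reference, and explains observed spectra by symmetry breaking (SB) away from it.

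This leaves open which networks can serve as references. The same paper also raises the inverse problem of what can be inferred from the multiplicities [1, §2.6].

We address both questions for fully connected ReLU networks and the symmetric group. At fixed depth, a hidden invariance with polynomial multiplicities is the trace of a weight symmetry of a larger network. At any depth, the multiplicities that a reference needs are governed by a combinatorial invariant of the learning problem.

## 1. Introduction

We describe the setting and the earlier work, and then outline the argument. Section 2 derives the constraint on individual neurons on which everything rests. Section 3 states the main results, and Section 4 contains the longer proofs.

### 1.1 Phenomenology

Inputs are arrays $x\in X=\mathbb R^{[n]^r}$ with $1\le r\le n$, so $r=1$ gives vectors and $r=2$ gives graphs. A permutation acts by $x^\pi_I=x_{\pi(I)}$. The input law $\mu$ is $S_n$-invariant and has a finite second moment. The network has $L\ge2$ layers of arbitrary widths,
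$$h_0=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l)\ \ (l<L),\qquad N=z_L,$$
where $\sigma$ is the ReLU. Its parameters $W$ range over a space $\Theta$ of dimension $p$.

The loss is the squared loss or the cross-entropy. Let $C(x)$ be its Hessian in the output, which does not depend on the label. Let $J(x)$ be the parameter Jacobian computed by backpropagation, with $\sigma'(0)=0$. Put
$$B(x)=J(x)^\top C(x)J(x),\qquad H=\mathbb E_\mu B(x).$$
This is the Gauss–Newton matrix. It is the Hessian of the expected loss at well-specified points, under the regularity conditions of [1, §5.1], and we call it the Hessian throughout. A composite invariance over $g\in S_n$ is a map $A_g\in\mathrm{GL}(\Theta)$ with
$$A_g^\top B(x^g)A_g=B(x)\qquad\text{for $\mu$-almost every }x.\tag{1}$$

The motivating example is a three-layer network fitting $\sum_i\sigma(x_i)$ on Gaussian inputs [1, §4.2]. It has global minima whose weights have no symmetry, although (1) holds for every $g$ and forces multiplicities of order $n^2$. We test the reach of this mechanism on two problems.

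**Learning problem 1 (Graph classification).** The law $\mu$ is uniform on a finite invariant set $\mathcal D\subset X$. The labels $y=\pm1$ are invariant, both occur, and the loss is the squared loss. A network *solves* the problem if $yN>0$ on $\mathcal D$.

**Learning problem 2 (Antisymmetric regression).** Here $r=1$, the loss is $\mathbb E(N-y)^2$, and $y\in L^2(\mu)$ satisfies $y(x^\pi)=\operatorname{sgn}(\pi)y(x)$. Two examples are
$$y_{\rm sign}(x)=\operatorname{sgn}\prod_{a<b}(x_b-x_a),\qquad y_{\rm gap}(x)=y_{\rm sign}(x)\min_{a<b}|x_b-x_a|.$$

### 1.2 Previous approaches to the inverse problem

**Identifiability.** If a function determines its parameters, then a symmetry of the function is a symmetry of the weights [4, 5]. Identifiability fails in the example above, and we do not assume it.

**Symmetric circuits and equivariant networks.** Anderson and Dawar [6] bounded symmetric circuits by counting logic, or equivalently by the Weisfeiler–Leman (WL) hierarchy. Dawar and Wilsenach [7] extended the method to alternating groups. Related results are known for equivariant networks [8, 9, 10] and for representations computed by symmetric algebraic circuits [11]. These are the closest precedents for Theorems 7 and 9. Their bounds start from a group that permutes the gates or units.

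Three obstacles separate this work from (1).

- **No action on units.** The map $A_g$ can mix all parameters of all layers. Neurons have no orbits or stabilizers.
- **Denominators.** An activation enters $B$ only after multiplication by a backpropagated signal.
- **Depth.** A bound that deteriorates from one layer to the next says little about deep networks.

### 1.3 Overview: origins of hidden symmetry

Fix an input $x$ and regard every neuron as a function of $\pi$, by evaluating it at $x^\pi$. Small multiplicities allow only small representations, whose matrix coefficients are polynomials of low degree, up to the sign character. We show that the sign character cannot enter. Each layer is therefore a rational function of low degree on $S_n$.

The positive and negative parts of a preactivation have disjoint supports, so its sign can be found by a shallow decision tree. This step adapts an argument of Kothari, Kovacs-Deak, Wang and Yang [12] (see also [13, Lemma 3.5]) from the Boolean cube to the query model of [14]. Maximizing over all trees removes the arbitrary choices and produces a weight-symmetric network.

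For arbitrary depth, we describe the sign of a neuron by a semidefinite condition and project that condition onto the algebra of WL types. Projection onto a matrix algebra is a standard reduction in semidefinite programming [15], and the relation of such programs to WL is studied in [16].

### 1.4 Overview: forced symmetry breaking

Under the squared loss, the output of a symmetric reference is a polynomial of low degree on each orbit. It is thus orthogonal to the sign character. A network that learns anything in Learning problem 2 must either be exponentially large or break the symmetry of its Hessian. Applying this to every subset of the coordinates bounds how much symmetry can survive.

## 2. Concepts and Methods

### 2.1 Symmetric references and their level

For units $u,v$ in consecutive layers, let $\mathbf b_v,\mathbf w_{vu}\in\Theta$ be the coordinate directions of the bias of $v$ and of the weight from $u$ to $v$. We write $B(x)[\cdot,\cdot]$ for the bilinear form of $B(x)$.

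**Definition 1 (Symmetric reference).** Let $G(W)\le S_n$ be the group of all $g$ for which (1) has a solution. Call $W$ *responsive* if, almost everywhere,
$$q_l(x):=\sum_{v\in\text{layer }l}B(x)[\mathbf b_v,\mathbf b_v]>0,\qquad l=2,\dots,L.$$
A *symmetric reference* is a responsive $W$ with $G(W)\supseteq\mathrm{Alt}_n$.

Responsiveness is automatic if the predictor, meaning $N$ or its softmax, has a nonzero input Jacobian almost everywhere, since that Jacobian factors through every $z_l$. Dead neurons and cancellations are allowed.

Averaging (1) gives $A_g^\top HA_g=H$, so $A_g$ acts on $\bar\Theta=\Theta/\ker H$. Call an inner product on $\bar\Theta$ *compatible* if, for some choice of the maps $A_g$ with $g\in\mathrm{Alt}_n$, all of them are orthogonal. Given such an inner product, let $M$ be the largest eigenvalue multiplicity of $H$ on $\bar\Theta$.

If the $A_g$ are orthogonal in the Euclidean metric, that metric gives the ordinary largest multiplicity of a nonzero eigenvalue. In all cases $H$ itself is compatible, and $M\le p$. The results therefore also cover the nonorthogonal actions behind the spectral refraction of [1].

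**Definition 2 (Level).** A symmetric reference has *level $k$* if $r\le k\le n/16$ and, for some compatible inner product,
$$2M^2<(n/8k)^k.\tag{2}$$

For fixed $r$ and $c$, a reference with $M\le n^c$ has level $\max(r,\lfloor2c\rfloor+1)$ once $n$ is large.

For a given reference, fix an invariant set $X_0$ of full measure on which (1) holds for all even $g$, every $q_l$ is positive, and $\ker H\subseteq\ker B(x)$. The last condition holds almost everywhere because $B(x)\succeq0$. In Learning problem 1, $X_0\supseteq\mathcal D$.

### 2.2 Polynomials on the symmetric group

Let $V_j$ be the span of the functions $\pi\mapsto\mathbf 1[\pi(I)=a]$, for $I,a\in[n]^j$. Its elements are the polynomials of degree at most $j$. The space is invariant under translations, and $V_iV_j\subseteq V_{i+j}$. The *orbit function* of $\varphi$ at $x$ is $\pi\mapsto\varphi(x^\pi)$. We write $\mathbb E_\pi$ for the uniform average. The even and the odd permutations form the two *classes*.

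**Lemma 3.** *If $j\le n-2$, every $F\in V_j$ has the same mean on both classes. If $2j\le n-2$ and $F$ vanishes on one class, then $F=0$.*

*Proof.* The function $\mathbf 1[\pi(I)=a]$ is unchanged under right multiplication by a transposition that avoids $I$. This proves the first claim. Apply it to $F^2$ for the second. $\square$

We use standard facts about the irreducible representations $S^\lambda$ of $S_n$ [19].

**Lemma 4.** *Let $1\le k\le n/8$, and let $E$ be an $\mathrm{Alt}_n$-invariant space of functions on $X_0$ with $2\dim E<(n/8k)^k$. On each class, every orbit function of every $\varphi\in E$ agrees with an element of $V_k$.*

*Proof.* We first show that $\dim S^\lambda\ge(n/8k)^k$ whenever the first row and first column satisfy $\lambda_1,\lambda_1'\le n-k$. We may assume $\lambda_1\ge\lambda_1'$.

Suppose $\lambda_1\ge n/8$. Take a subdiagram consisting of the first row and $k$ further cells. Place $1,\dots,k$ at the start of the first row. Any $k$ of the remaining $\lambda_1$ numbers can then fill the lower cells. This gives at least $\binom{\lambda_1}{k}\ge(n/8k)^k$ standard tableaux, each of which extends to $\lambda$.

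If $\lambda_1<n/8$, every hook is shorter than $n/4$. The hook formula gives
$$\dim S^\lambda\ge n!/(n/4)^n\ge(4/e)^n\ge e^{n/8}\ge(n/8k)^k.$$

Each complex irreducible constituent of $E$ occurs in the restriction of some $S^\lambda$ of at most twice its dimension. Conjugate partitions have the same restriction, so we may take $\lambda_1>n-k$. By Young's rule, $S^\lambda$ then occurs in $\mathbb R^{[n]^k}$, whose matrix coefficients span $V_k$.

For fixed $\pi_0$, the function $\tau\mapsto\varphi(x^{\pi_0\tau})$ on $\mathrm{Alt}_n$ is a matrix coefficient of $E$. Taking real parts and translating by $\pi_0$ completes the proof. $\square$

### 2.3 From multiplicities to neurons

From now on, $h_u$ and $z_u$ also denote the orbit functions of the unit $u$ at a point $x\in X_0$.

**Proposition 5.** *Consider a symmetric reference of level $k$. For each $x\in X_0$ and each hidden layer, there are $q^+,q^-\in V_k$ with no common zero such that*
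$$q^\pm h_u\in V_k\qquad\text{for every unit $u$ of the layer.}$$
*Under the squared loss, the orbit functions of the output lie in $V_k$.*

In particular, $Q=(q^+)^2+(q^-)^2$ is a positive common denominator for the layer, with $Q,\,Qh_u\in V_{2k}$.

*Proof.* The maps $A_g$ preserve the eigenspaces of $H$ on $\bar\Theta$. Let $\delta$ and $\delta'$ each range over one eigenspace. By (1), the functions $x\mapsto B(x)[\delta,\delta']$ span an $\mathrm{Alt}_n$-invariant space of dimension at most $M^2$. Every entry of $B$ is a sum of such functions, so the conclusion of Lemma 4 holds for every entry.

Let $u$ lie in layer $l$. Backpropagation gives $J\mathbf w_{vu}=h_uJ\mathbf b_v$, and hence
$$q_{l+1}h_u=\sum_{v\in\text{layer }l+1}B[\mathbf b_v,\mathbf w_{vu}].$$
Label the even class by $+$ and the odd class by $-$. We obtain $q^\epsilon,f_u^\epsilon\in V_k$ such that
$$q^\epsilon>0\quad\text{and}\quad f_u^\epsilon=q^\epsilon\sigma(z_u)\qquad\text{on class }\epsilon.\tag{3}$$
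We prove by induction on $l$ that the identity in (3) holds on both classes.

Write $z_u=P/Q$ with $P,Q\in V_{2k}$ and $Q>0$. For $l=1$ take $Q=1$, since the input coordinates have degree $r\le k$. For $l>1$ use the denominator of the previous layer. Set
$$a^\epsilon=2Qf_u^\epsilon-q^\epsilon P\in V_{3k}.$$
On class $\epsilon$ we have $a^\epsilon=q^\epsilon|P|$. Since $n\ge16k$, we have $14k\le n-2$, so Lemma 3 gives $(a^\epsilon)^2=(q^\epsilon P)^2$ everywhere. It remains to exclude the wrong square root.

Put $\alpha=q^-a^+$ and $\beta=q^+a^-$, so that $\alpha^2=\beta^2=(q^+q^-P)^2$. Then
$$\Psi:=q^+q^-(\alpha-\beta)^2\alpha=-q^+q^-(\alpha-\beta)^2\beta\ \in V_{14k}.$$
The first expression is nonnegative on the even class, and the second is nonpositive on the odd class. The two means agree by Lemma 3, so $\Psi=0$.

At a point with $\alpha\ne\beta$ we would have $\alpha=-\beta\ne0$ and $q^+q^-\ne0$, and thus $\Psi\ne0$. Hence $\alpha=\beta$. On the odd class, division by $q^-$ gives $a^+=q^+|P|$, that is, $f_u^+=q^+\sigma(z_u)$. The same argument applies to $f_u^-$ on the even class.

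Under the squared loss, $q_L$ is a positive constant, and we may take $q^\pm$ equal to it. The last hidden layer, and with it the output, then lies in $V_k$. $\square$

The only property of the action on $X$ used here is that the input coordinates have orbit functions in $V_k$.

### 2.4 The Weisfeiler–Leman hierarchy

Fix $m\ge r$. We color the pairs $(x,a)$, where $a$ is a tuple over $[n]$ of length at most $m$. The initial color records which entries of $a$ are equal, and the values of $x$ on the $r$-tuples formed from them. Each subsequent color records:

- the previous color of every reindexing $(a_{s(1)},\dots,a_{s(j)})$ with $j\le m$, as a list indexed by $s$;
- if $|a|<m$, the multiset of previous colors of the extensions $(a,b)$, $b\in[n]$.

Two pairs have the same *type* if all their colors agree. Write $x\equiv_mx'$ if the empty tuples have the same type. On graphs this is equivalence in the bijective $m$-pebble game, or under the $(m-1)$-dimensional WL test [17, 18].

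On finitely many inputs the refinement stabilizes. Thus the type of a tuple determines the types of its reindexings and the multiset of types of its extensions.

## 3. Spectral Analysis

### 3.1 Hidden symmetry is weight symmetry

Call a layer *weight symmetric* if $S_n$ permutes its inputs and its units, and its affine map commutes with these actions.

**Theorem 6 (Unfolding).** *Let $N$ be a symmetric reference of level $k$, with $L$ layers and $\nu$ hidden units. There is a fully connected ReLU network with at most $\nu\,n^{O(Lk^4)}$ hidden units that equals $N$ on $X_0$ and has only weight-symmetric hidden layers. If $N$ is equivariant on $X_0$ for a linear action on the outputs, the output layer can be chosen equivariant as well.*

The implied constant is absolute, and the proof is in Section 4.1. For fixed $L$ and $r$ and polynomial $M$, the overhead is polynomial. This includes every symmetric reference of fixed depth and polynomial size.

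### 3.2 Hearing the Weisfeiler–Leman level

**Theorem 7.** *Let $N$ be a symmetric reference of level $k$, of any depth and size. If $x_1,x_2\in X_0$ and $x_1\equiv_{18k}x_2$, then*
$$\operatorname{conv}\{N(x_1^\pi):\pi\in S_n\}\ \cap\ \operatorname{conv}\{N(x_2^\pi):\pi\in S_n\}\ne\varnothing.$$
*In particular, $N(x_1)=N(x_2)$ if $N$ is invariant.*

The proof is in Section 4.2. In Learning problem 1, let $w$ be the least $m\ge r$ for which no two oppositely labeled inputs are $m$-equivalent. Let $M^\star$ be the least value of $M$ over all symmetric references that solve the problem and all compatible inner products.

**Corollary 8.** *We have $M^\star\le n^{2w}$. If $k=\lfloor(w-1)/18\rfloor\ge r$, then $2(M^\star)^2\ge(n/8k)^k$. In particular,*
$$n^{w/144}\le M^\star\le n^{2w}\qquad\text{whenever }18r<w\le\sqrt n.$$

*Proof.* Inputs that are $n$-equivalent lie in one orbit. Hence $w\le n$ and $k\le n/16$. Some oppositely labeled pair is $18k$-equivalent, so Theorem 7 rules out (2). In the displayed range, $n/8k\ge2\sqrt n$ and $k\ge w/36$. The upper bound is constructed in Section 4.3. $\square$

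For fixed $r$, a family of problems therefore has references with polynomial multiplicities exactly when $w$ is bounded. The graph pairs of Cai, Fürer and Immerman [17] have $w=\Omega(n)$, and so require $M^\star=2^{\Omega(n)}$.

### 3.3 Antisymmetric targets: forced SB

**Theorem 9.** *In Learning problem 2, let $n\ge16$, and let $W$ be a responsive point with $\mathbb E(N-y)^2<\mathbb Ey^2$.*

*(i) If $G(W)\supseteq\mathrm{Alt}_n$, then $M\ge2^{n/32-1}$ for every compatible inner product.*

*(ii) In all cases, $|G(W)|\le\big(32\log_2(2p)\big)^n\,n^{n/2}$.*

*For Gaussian inputs and $y_{\rm sign}$, arbitrarily small loss is attained by responsive networks of each of the following kinds:*

*(a) three layers and $O(n^2)$ units;*

*(b) four layers, $O(n^2)$ units and $|G(W)|\ge(n/2)!$, for even $n$;*

*(c) symmetric references with $p\le4^nn^{O(1)}$.*

The least size of an accurate reference for $y_{\rm sign}$ is thus $2^{\Theta(n)}$. When $\log p=n^{o(1)}$, the bound in (ii) is $(n!)^{1/2+o(1)}$, and (b) attains it.

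*Proof.* (i) Let $k=\lfloor n/16\rfloor$. If the reference had level $k$, Proposition 5 and Lemma 3 would give
$$\mathbb E[Ny]=\mathbb E_x\big[y(x)\,\mathbb E_\pi\operatorname{sgn}(\pi)N(x^\pi)\big]=0.$$
The loss would then be at least $\mathbb Ey^2$. Hence $2M^2\ge2^k$, which implies the claim.

(ii) Put $s_0=32\log_2(2p)$, and suppose $\mathrm{Alt}(S)\le G(W)$ with $|S|\ge16$. The proof of (i) applies to $\mathrm{Sym}(S)$ in place of $S_n$, because the coordinates outside $S$ have constant orbit functions. Since $M\le p$, we get $|S|\le s_0$. This bound is trivial for smaller $S$.

Join two points if some 3-cycle of $G(W)$ moves both. The 3-cycles within a connected component generate its alternating group, so each component has at most $s_0$ points. Color $[n]$ with at most $s_0$ colors, using distinct colors within each component. The subgroup $G'\le G(W)$ that preserves the coloring has index at most $s_0^n$ and contains no 3-cycle.

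We finish with Bochert's argument [20, §3.3]. Let $S$ be a smallest set whose pointwise stabilizer in $G'$ is trivial, and suppose $|S|>n/2$. The complement is smaller, so some $g\in G'$ moves a point $b$ and is supported in $S$. By minimality, some $g'\ne1$ in $G'$ fixes $S\setminus\{b\}$, and it must move $b$. The two supports meet only in $b$, so $[g,g']$ is a 3-cycle, a contradiction. Thus $|G'|\le n^{n/2}$.

The networks (a)–(c) are constructed in Section 4.3. $\square$

For Gaussian inputs and $y_{\rm gap}$, conclusions (i) and (ii) hold at *every* zero-loss point of every architecture. Indeed, $N=y_{\rm gap}$ everywhere by continuity. This function has a nonzero gradient almost everywhere, and backpropagation computes that gradient almost everywhere, so $W$ is responsive.

Such points exist with $O(n^2)$ units. Combine the differences $x_b-x_a$, $a<b$, along a balanced binary tree, using
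$$\tfrac12\big(|s+t|-|s-t|\big)=\operatorname{sgn}(st)\min(|s|,|t|).$$

**Remark 10 (Collapse).** Responsiveness cannot be dropped. Let $\mu$ be uniform on the permutations of $(1,\dots,n)$, where network (a) computes $y=y_{\rm sign}$ exactly. Replace its output by a layer with the single unit $u=\sigma(y+2)\in\{1,3\}$, followed by
$$N=2\sigma(u-\tfrac32)-2\sigma(u-\tfrac52)-1=y.$$
On the data, $\partial N/\partial u=0$, so $J(x)$ depends only on $y$. Thus (1) holds with $A_g=I$ for every even $g$, while $\operatorname{rank}H\le2$. A collapsed layer followed by a saturated one hides the earlier computation from the Hessian.

## 4. Further Concepts and Proofs

### 4.1 Decision trees and unfolding

A *query* asks for a value $\pi(i)$ or $\pi^{-1}(a)$. A sequence of answers determines a partial injection $\rho$ and the coset $[\rho]$ of its extensions. In a decision tree of depth $D$, the indicator of each leaf lies in $V_D$.

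**Lemma 11.** *If $F,G\in V_d$ and $FG=0$, there is a decision tree of depth at most $16d^4$ such that, on each leaf, $F$ or $G$ vanishes identically.*

*Proof.* Consider a coset $[\rho]$ on which neither function vanishes identically, and let $U=[n]\setminus\operatorname{dom}\rho$. For disjoint transpositions $\tau_1,\dots,\tau_t\in\mathrm{Sym}(U)$, define
$$\Delta F(\pi)=\sum_{R\subseteq[t]}(-1)^{|R|}F\Big(\pi\prod_{i\in R}\tau_i\Big).$$
The *order* of $F$ on $[\rho]$ is the largest $t$ for which some such difference is nonzero somewhere on $[\rho]$. We have $t\le d$, since a $d$-tuple meets at most $d$ of the transpositions. Also $t\ge1$, since otherwise $F$ would be a nonzero constant and $G$ would vanish.

By maximality, a $t$-fold difference with support $S$ is unchanged by transpositions in $U\setminus S$. On $[\rho]$ it therefore depends only on $\pi|_S$.

Let $\pi_0$ maximize $|G|$ on $[\rho]$. Call $R\subseteq U$ *sensitive* if $|R|\le4d$ and $G(\pi_0\gamma)=0$ for some $\gamma\in\mathrm{Sym}(R)$. Take a maximal family of disjoint sensitive sets $R_1,\dots,R_b$, with witnesses $\gamma_i$. The function
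$$\phi(e)=G(\pi_0\gamma_1^{e_1}\cdots\gamma_b^{e_b})/G(\pi_0),\qquad e\in\{0,1\}^b,$$
has degree at most $d$ and is bounded by $1$ in absolute value. It equals $1$ at the origin and $0$ at the unit vectors. The diagonal of its multilinear extension is bounded by $1$ on $[0,1]$ and has derivative $-b$ at $0$. Markov's inequality for polynomials gives $b\le2d^2$.

Let $T=\bigcup R_i$. Query $\pi(i)$ for $i\in T$ and $\pi^{-1}(a)$ for $a\in\pi_0(T)$. This takes at most $16d^3$ queries. We claim that every $t$-fold difference vanishes on each resulting coset.

Otherwise $\Delta F(\pi_1)\ne0$ for some $\pi_1$ in that coset, where the support $S$ satisfies $S\cap T=\varnothing$ and $\pi_1(S)\cap\pi_0(T)=\varnothing$. The set $R=S\cup\pi_0^{-1}\pi_1(S)$ lies in $U\setminus T$ and has at most $4d$ points. Choose $\gamma\in\mathrm{Sym}(R)$ with $\pi_0\gamma=\pi_1$ on $S$. Then $\Delta F(\pi_0\gamma)\ne0$, so $F$ is nonzero at some point of $\pi_0\mathrm{Sym}(R)$, and $G$ vanishes there. Thus $R$ is sensitive, contradicting maximality.

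Each round lowers the order or makes $F$ vanish, so at most $d$ rounds are needed. $\square$

*Proof of Theorem 6.* Fix $x\in X_0$ and a hidden unit $u$. Let $Q$ and $Q'$ be the denominators of the preceding layer and of the layer of $u$, with $Q=1$ for the input layer. The functions $QQ'\sigma(z_u)$ and $QQ'\sigma(-z_u)$ lie in $V_{4k}$ and have product zero. Lemma 11 gives a tree of depth $D=(8k)^4$ such that $z_u\ge0$ or $z_u\le0$ throughout each leaf.

Thus $h_u$ is $z_u$ times a sum of leaf indicators. By induction, all activations and preactivations lie in $V_j$, where $j=k+LD$.

**Features.** The new network computes the averages
$$\bar h_{u,\rho}(x)=\mathbb E\big[h_u(x^\pi)\mid\pi\in[\rho]\big],\qquad|\rho|\le j.$$
The group permutes the indices by $\rho\mapsto g\circ\rho$. For the input layer, these averages are equivariant linear functions of $x$.

An element of $V_j$ is determined by its averages with $|\rho|\le j$, since the corresponding indicators span $V_j$. The averaging map is equivariant and injective, so it has an equivariant left inverse. Hence the averages of $z_u$ over all cosets with $|\rho|\le j+D$ are equivariant affine functions of the preceding features.

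**Activations.** For $|\rho|\le j+D-t$, define
$$U_0(\rho)=\sigma\big(\mathbb E[z_u\mid\rho]\big),\qquad U_t(\rho)=\max_{\text{queries}}\mathbb E\big[U_{t-1}(\rho\cup\text{answer})\mid\rho\big].$$
The maximum ranges over all $2n$ queries, including those already answered by $\rho$. Jensen's inequality gives $U_t(\rho)\le\bar h_{u,\rho}$. Following the tree for $u$ ends in cosets on which $z_u$ does not change sign, and there Jensen's inequality is an equality. Therefore $U_D(\rho)=\bar h_{u,\rho}$. The tree depends on $x$, but the recursion does not, and it commutes with $S_n$.

**Maxima.** To compute $\max(c_1,\dots,c_s)$ symmetrically, let $m_s$ be the mean and put
$$m_i=m_{i+1}+\frac1i\sum_{a=1}^s\sigma(c_a-m_{i+1}),\qquad i=s-1,\dots,1.$$
By downward induction, $m_i\le\max c$ and fewer than $i$ of the $c_a$ exceed $m_i$. Indeed, at most $i$ of them exceed $m_{i+1}$, so $m_{i+1}\le m_i\le\max c$. If exactly $i$ do, then $m_i$ is their mean. Hence $m_1=\max c$.

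Values are carried between layers by $t=\sigma(t)-\sigma(-t)$. All steps are now equivariant affine maps or coordinatewise ReLUs on permuted units. Each original unit costs $n^{O(j+D)}$ new ones.

Finally, $N(x)$ is the value of its orbit function at the identity, so it is an affine function of the last features. If $N$ is equivariant, averaging this affine map over $S_n$ makes it equivariant without changing its values on $X_0$. $\square$

### 4.2 Stable polynomials and arbitrary depth

Fix $x_1\equiv_{18k}x_2$ in $X_0$. Every object below has one component for each of these two inputs, and inequalities are required in both components.

A function of a tuple is *stable* if its value depends only on the type, across both inputs. By Section 2.4, stability is preserved under reindexing, products and summation over an index, provided at most $18k$ indices are involved. A *stable polynomial of degree $j$* is a function
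$$F(\pi)=\sum_{I\in[n]^j}c_I(\pi(I))$$
with every $c_I$ stable. Degrees add under products, and each input coordinate is a stable polynomial of degree $r$.

We use block-diagonal matrices $Y=Y_1\oplus Y_2$ whose blocks are indexed by $\Lambda\times[n]^s$, for a finite set $\Lambda$. Such a matrix is *stable* if $Y[(\lambda,a),(\lambda',a')]$ is a stable function of $(a,a')$ for all $\lambda,\lambda'$. Let $v_s(\pi)=(\mathbf 1[\pi(I)=a])_{I,a\in[n]^s}$, with $I$ as the $\Lambda$-index. Thus $V_s$ consists of the functions $\xi^\top v_s$.

**Lemma 12.** *Let $s\le4k$.*

*(i) If $Y$ is stable, then $v_s^\top Yv_s$ is a stable polynomial of degree $2s$. If $F$ is a stable polynomial of degree $j\le18k-2s$, then $\mathbb E_\pi[Fv_sv_s^\top]$ is stable. In particular, $\mathbb E_\pi F$ is the same for $x_1$ and $x_2$.*

*(ii) The stable matrices form a unital algebra $\mathcal A$ closed under transposition. It contains the spectral projectors of its symmetric elements.*

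*(iii) The Frobenius-orthogonal projection $\mathcal E$ onto $\mathcal A$ preserves positive semidefiniteness.*

*Proof.* The first claim of (i) is the definition. For the second, each entry is a sum of terms
$$\sum_bc_J(b)\,\Pr[\pi(J)=b,\ \pi(I)=a,\ \pi(I')=a'].$$
For fixed $J,I,I'$, the probability depends only on the equalities among the entries of $(b,a,a')$. Taking $s=0$ gives the last claim.

For (ii), a matrix product involves $3s\le18k$ indices, and spectral projectors are polynomials in the matrix.

For (iii), let $Y\succeq0$. The matrix $\mathcal EY$ is symmetric. If $\Pi\in\mathcal A$ projects onto its negative eigenspaces, then $\langle\mathcal EY,\Pi\rangle=\langle Y,\Pi\rangle\ge0$. Hence $\Pi=0$. $\square$

The next lemma shows that WL types determine a sign pattern whenever its two sides are supports of polynomials of low degree. These polynomials need not be stable.

**Lemma 13.** *Let $P$ be a stable polynomial of degree $2k$. Suppose that, for each input, both $\{P>0\}$ and $\{P<0\}$ are supports of elements of $V_{4k}$. Then there is a stable polynomial $s\ge0$ of degree $8k$ that is positive on $\{P>0\}$ and zero on $\{P<0\}$.*

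*Proof.* Write $v=v_{4k}$. In each block, let $\Pi$ project onto the orthogonal complement of $\{v(\pi):P(\pi)<0\}$, and put $s=v^\top\Pi v$. Then $s\ge0$, and $s$ vanishes on $\{P<0\}$. The coefficient vector of a polynomial with support $\{P>0\}$ lies in the range of $\Pi$, so $s>0$ on that set. It remains to show that $\Pi$ is stable.

Define, block by block,
$$\Phi(Y)=\mathbb E_\pi\big[P\,(v^\top Yv)\,vv^\top\big].$$
This map is self-adjoint. It preserves $\mathcal A$ by Lemma 12(i), since $2k+8k+8k=18k$. Hence it commutes with $\mathcal E$.

Since $Ps\ge0$, we have $\Phi(\Pi)\succeq0$. The matrix $Y=\mathcal E\Pi$ therefore satisfies $Y\succeq0$ and $\Phi(Y)\succeq0$. In either block, take $\psi\in V_{4k}$ with support $\{P<0\}$. Evaluating $\Phi(Y)$ on its coefficient vector gives
$$\mathbb E_\pi\big[P\,(v^\top Yv)\,\psi^2\big]\ge0.$$
Every term is nonpositive, so $Yv(\pi)=0$ whenever $P(\pi)<0$. Thus $Y=Y\Pi$. Since $I\in\mathcal A$,
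$$\|Y\|^2=\langle Y,\Pi\rangle=\operatorname{tr}Y=\langle\mathcal E\Pi,I\rangle=\operatorname{tr}\Pi=\|\Pi\|^2.$$
An orthogonal projection that preserves the norm of a vector fixes it. Hence $\Pi=Y\in\mathcal A$. $\square$

*Proof of Theorem 7.* We show by induction that each layer $l<L$ has a denominator $Q>0$ for which $Q$ and all $Qh_u$ are stable polynomials of degree $2k$. For the input layer take $Q=1$.

Let $Q$ be such a denominator, and let $u$ range over the next hidden layer. Then $P_u=Qz_u$ is stable of degree $2k$. If $Q'$ is the denominator of the new layer from Proposition 5, then $QQ'\sigma(\pm z_u)\in V_{4k}$. Lemma 13, applied to $\pm P_u$, gives stable polynomials $s_u^\pm\ge0$ that are positive on $\{\pm z_u>0\}$ and zero on $\{\pm z_u<0\}$.

We now return to degree $2k$ by considering all denominators at once. A coefficient vector $\xi=(\xi_0,(\xi_u)_u)$ defines $q=\xi_0^\top v_k$ and $f_u=\xi_u^\top v_k$. For each input let
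$$Z=\{\xi:f_u=qh_u\text{ for all }u\}.$$
Consider the quadratic forms
$$K_1(\xi)=\mathbb E_\pi\sum_u\big[s_u^-f_u^2+s_u^+(Qf_u-P_uq)^2\big],\qquad K_2(\xi)=\mathbb E_\pi\sum_uf_u(Qf_u-P_uq).$$
Their coefficients are stable polynomials of degree at most $12k$, so their symmetric matrices are stable. Both forms vanish on $Z$.

If $K_1(\xi)=0$, then $f_u=qh_u$ wherever $z_u\ne0$, and so
$$K_2(\xi)=\mathbb E_\pi\sum_uQf_u^2\,\mathbf 1[z_u=0].$$
This is nonnegative and vanishes only for $\xi\in Z$. Writing $\Pi_1$ for the projector onto $\ker K_1$, we obtain
$$Z=\ker(K_1+\Pi_1K_2\Pi_1).$$
By Lemma 12(ii), the projector $\Pi$ onto $Z$ is stable.

Summing over an orthonormal basis of $Z$ gives
$$Q_{\rm new}:=\sum q^2=v_k^\top\Pi_{00}v_k,\qquad Q_{\rm new}h_u=\sum qf_u=v_k^\top\Pi_{0u}v_k.$$
These are stable polynomials of degree $2k$. Moreover $Q_{\rm new}>0$, because $Z$ contains the two relations of Proposition 5, whose denominators have no common zero. This completes the induction.

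For the denominator $Q$ of the last hidden layer, every coordinate of $QN$ is stable. By Lemma 12(i), the point $\mathbb E_\pi[QN]/\mathbb E_\pi[Q]$ is the same for $x_1$ and $x_2$. It lies in both convex hulls. $\square$

### 4.3 Matching constructions

We use three elementary facts.

- Any map on a set of $s$ points is computed by one hidden layer of $s$ units. Project the points injectively to a line and place a threshold just below each. The matrix of activations is then triangular and invertible.
- A network with scalar output becomes responsive after adding a chain of constantly active units, one in each hidden layer, joined to each other and to the output by unit weights. The output bias cancels their contribution.
- If $g$, together with a permutation of the hidden units, fixes the weights, then (1) holds with $A_g$ the induced permutation of the parameters.

*Upper bound in Corollary 8.* We simulate the refinement of Section 2.4 with $m=w$, as in [8, 9]. The initial color of a tuple is a function of its equality pattern and of entries of $x$. Represent colors by one-hot vectors. The information needed for the next color is then an equivariant linear function of the current codes, and it takes finitely many values on $\mathcal D$.

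Each round is therefore computed by one hidden layer, with identical weights for all tuples of a given equality pattern. The label is a function of the final color of the empty tuple. After adding the active chain, we have a symmetric reference that solves the problem.

The parameters are permuted in orbits of size at most $n^{2w}$. Hence every irreducible constituent of $\bar\Theta$ has dimension at most $n^{2w}$. Decompose $\bar\Theta$ into $H$-orthogonal irreducible summands, and rescale $H$ by a different positive constant on each. The resulting inner product is compatible and has $M\le n^{2w}$. $\square$

*Networks (a)–(c) of Theorem 9.* In each case the first layer provides
$$\theta_{ab}=\sigma\Big(\frac{x_a-x_b}{\eta}+\frac12\Big)-\sigma\Big(\frac{x_a-x_b}{\eta}-\frac12\Big)\in[0,1].$$
This equals $\mathbf 1[x_a>x_b]$ when all gaps exceed $\eta$. The later layers compute $y_{\rm sign}$ exactly on this event and do not depend on $\eta$. The output is thus uniformly bounded, and the loss tends to zero with $\eta$. We add the active chain to each network.

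(a) The label is $(-1)^{\sum_{a<b}\theta_{ab}}$, a function of an integer with $O(n^2)$ possible values. One further hidden layer computes it.

(b) Divide $[n]$ into the blocks $\{2i-1,2i\}$. Let $c_{ij}$ be the sum of $\theta_{ab}$ over $a$ in block $i$ and $b$ in block $j$. Since $c_{ij}+c_{ji}=4$,
$$\sum_{a<b}\theta_{ab}\equiv\sum_i\theta_{2i-1,2i}+\sum_{i\ne j}\mathbf 1[c_{ij}=3]\pmod 2.$$
One hidden layer computes the indicators and carries the first sum, and another computes the parity. The weights are fixed by the $(n/2)!$ permutations of the blocks.

(c) An *orientation* of a set $S$ with $|S|\ge2$ is an ordering of $S$ modulo even permutations. Let $t(S,o)$ indicate that the ordering of $S$ by increasing values of $x$ lies in $o$. For pairs this is some $\theta_{ab}$. For larger sets,
$$t(S,o)=\sum_{a\in S}\sigma\Big(2t(S\setminus a,o_a)+2\sum_{b\in S\setminus a}\theta_{ab}-2|S|+1\Big),$$
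where $o_a$ is the orientation that becomes $o$ when $a$ is appended. The output is the difference of the two values of $t([n],\cdot)$. Even permutations fix the weights, and there are $2^nn^{O(1)}$ units. $\square$

## 5. Concluding Remarks

The framework of [1] passes from symmetry to multiplicities. The results here pass from multiplicities back to the network. For responsive networks, references with polynomial multiplicities exist precisely for classification problems of bounded WL level, and at fixed depth they are weight-symmetric networks in compressed form. Beyond that range, small accurate networks may exist although every accurate reference is exponentially large. Changing the depth, the widths or the parameter metric does not help.

**Depth.** The exponent in Theorem 6 grows with $L$, while Theorem 7 is independent of $L$. We do not know whether an exact unfolding with polynomial overhead exists at every depth.

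**Approximate and partial invariance.** Our results concern exact invariance of the full Hessian of a fully connected network with biases. They do not constrain approximate invariances, or invariances of the last few layers alone, as in neural registration [1, §2.5]. Remark 10 shows that collapse can make those layers symmetric after an asymmetric computation. When no small reference exists for the whole network, registration remains a possible source of spectral structure.

## References

[1] Y. Arjevani. Eigenvalues of the Hessian in deep learning: the origin of symmetry and its breaking. arXiv:2610.09919, 2026.

[2] L. Sagun, L. Bottou and Y. LeCun. Eigenvalues of the Hessian in deep learning: singularity and beyond. arXiv:1611.07476, 2016.

[3] Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. *NeurIPS*, 2020.

[4] D. Agrawal and J. Ostrowski. A classification of $G$-invariant shallow neural networks. *NeurIPS*, 2022.

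[5] V. Shahverdi, G. L. Marchetti, G. Bökman and K. Kohn. Identifiable equivariant networks are layerwise equivariant. arXiv:2601.21645, 2026.

[6] M. Anderson and A. Dawar. On symmetric circuits and fixed-point logics. *Theory of Computing Systems* 60, 2017.

[7] A. Dawar and G. Wilsenach. Lower bounds for symmetric circuits for the determinant. arXiv:2107.10986, 2021.

[8] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

[9] H. Maron, H. Ben-Hamu, H. Serviansky and Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.

[10] The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

[11] J. A. Grochow and J. Urisman. Geometric complexity theory and graph isomorphism. arXiv:2606.26244, 2026.

[12] R. Kothari, M. Kovacs-Deak, D. Wang and R. Z. Yang. Rational degree is polynomially related to degree. arXiv:2601.08727, 2026.

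[13] L. Li, Q. Li, X. Li and Q. Liu. Impossibility of perfectly complete many-round key agreement in the QROM. arXiv:2608.03824, 2026.

[14] N. Dafni, Y. Filmus, N. Lifshitz, N. Lindzey and M. Vinyals. Complexity measures on the symmetric group and beyond. *ITCS*, 2021.

[15] F. Permenter and P. A. Parrilo. Dimension reduction for semidefinite programs via Jordan algebras. *Mathematical Programming* 181, 2020.

[16] A. Atserias and J. Fijalkow. Definable ellipsoid method, sums-of-squares proofs, and the graph isomorphism problem. *SIAM Journal on Computing* 52, 2023.

[17] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[18] L. Hella. Logical hierarchies in PTIME. *Information and Computation* 129, 1996.

[19] W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

[20] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.
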